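# Globally Optimal Multi-Stage Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Ye and Zhang (2012) introduced the non-convex capped-$\ell_1,\ell_1$ formulation of multi-task feature learning and asked when a multi-stage algorithm attains its global optimum. We answer this for standard Gaussian designs, with no assumption on the sizes, signs or sharing pattern of the coefficients. Consider $m$ tasks, each with $n$ samples and $d$ features, of which $r$ are relevant to some task. If $n\gtrsim(r+r^2/m)\ln(dmn)$, then for most thresholds a modified multi-stage algorithm reaches the exact global minimizer in $O(\ln r)$ stages. Thus $r$ tasks reduce the requirement per task from quadratic in $r$ to nearly linear. We also prove two converses. When $mn\le r^2$, spurious local minima appear with constant probability. Solving the problem at every threshold is NP-hard, even though designs and noise are i.i.d. Gaussian and independent of the coefficients.

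## 1 Introduction

Multi-task learning (Caruana, 1997) fits related prediction problems jointly. A common form of relatedness is that all tasks draw their features from one small set. Convex regularizers for this setting include the group Lasso (Lounici et al., 2009) and the dirty model (Jalali et al., 2010). To reduce their bias, Gong et al. (2012) capped the $\ell_1$ norm of each row of the weight matrix. Building on Zhang (2010), they proposed the multi-stage algorithm MSMTFL and bounded its estimation error when all nonzero rows are large. They left open when it is globally optimal.

Known guarantees of global optimality mainly follow two routes. One assumes that the penalty is less concave than the loss is convex along sparse directions (Zhang and Zhang, 2012; Loh and Wainwright, 2017). This excludes capped penalties, which have a concave kink. The other assumes a minimum signal strength, so that the optimum selects the true support (Zhang and Zhang, 2012; Zhu et al., 2020; Zhang et al., 2021). Neither covers a signal with many rows close to the threshold. Integer programming handles such data (Bertsimas et al., 2016; Behdin et al., 2022), but without a polynomial time bound. The standard NP-hardness results use specially constructed designs (Natarajan, 1995; Foster et al., 2015; Chen et al., 2017).

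**Contributions**: We replace the release rule of MSMTFL by an exact one. We prove that for standard Gaussian designs and every row-sparse signal, the resulting algorithm is globally optimal except on a fraction

$$O\left(\frac{r\ln(dmn)}{n}+\sqrt{\frac{r^2\ln(dmn)}{mn}}\right)$$

of the thresholds. The quadratic cost in $r$ therefore falls only on the *total* sample size. We show that the scale $mn\asymp r^2$ is sharp, up to the logarithm, for the absence of spurious local minima. We also show that with many tasks no polynomial-time algorithm improves the first term by more than the logarithm, unless NP = RP.

The main technical step bounds the interaction between rows at the data-dependent optimum. A union bound over supports would cost an extra factor of $r$. We avoid it by moving the data slightly, in a way that raises their likelihood and almost preserves the optimum.

**Notations**: The $j$-th row of $W$ is $w^j$ and its $i$-th column is $w_i$. The Euclidean norm is $\|\cdot\|$, and $A\triangle B$ is the symmetric difference. Within one task we drop the task index. Then $x_j$ is a column of $X$, $G_T=X_T^\top X_T$, $P_T$ is the projection onto the span of $X_T$, and $P_T^\perp=I-P_T$. We put $L=\ln(dmn)$. The letters $C,c$ denote positive constants that may change between lines.

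**Organization**: Section 2 gives the formulation and algorithm, and Section 3 a deterministic convergence result. Section 4 states the main theorems, and Section 5 proves the positive one from five lemmas. Section 6 concludes. The Appendix contains the remaining proofs.

## 2 The Formulation and the Optimization Algorithm

### 2.1 The Non-convex Formulation

Given $X_i\in\mathbb R^{n\times d}$ and $y_i\in\mathbb R^n$ for $i\le m$, the problem of Gong et al. (2012) is, after rescaling,

$$\min_W\ \frac12\sum_{i=1}^m\|y_i-X_iw_i\|^2+\lambda\sum_{j=1}^d\min(\|w^j\|_1,\theta).\tag{1}$$

For weights $a\in[0,1]^d$, let $\hat W(a)$ solve

$$\min_W\ \frac12\sum_i\|y_i-X_iw_i\|^2+\lambda\sum_ja_j\|w^j\|_1.\tag{2}$$

This separates into one weighted Lasso per task. Let $f(A)$ be the value of (2) when $a_j=0$ on $A$ and $a_j=1$ elsewhere. We call the rows in $A$ *released*. With $t=\lambda\theta$, problem (1) is equivalent to minimizing

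$$\Phi_t(A)=f(A)+t|A|.$$

A minimizing set gives a global solution of (1) through (2). Conversely, if $W$ solves (1), then $\{j:\|w^j\|_1>\theta\}$ minimizes $\Phi_t$. A set is a *local minimum* if adding or removing one row never decreases $\Phi_t$.

### 2.2 Optimization Algorithm

Define the gain of row $j$ as $\gamma_j(A)=f(A\setminus\{j\})-f(A\cup\{j\})$.

> **Algorithm 1**
> 1. Set $A^{(0)}=\emptyset$.
> 2. For $\ell=1,2,\dots$, set $A^{(\ell)}=\{j:\gamma_j(A^{(\ell-1)})>\lambda\theta\}$.
> 3. Return the solution of (2) for the last set.

A stage solves $d+1$ problems of the form (2), so it takes polynomial time.

### 2.3 Discussions

By the envelope theorem,

$$\gamma_j(A)=\lambda\int_0^1\|\hat w^j(a)\|_1\,da_j,\tag{3}$$

where the other weights are those of $A$. MSMTFL compares $\theta$ with the row norm at the current weight. Algorithm 1 uses its average over the row's own weight. Exact gains are also used in stepwise regression (Soussen et al., 2011).

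Some change to MSMTFL is necessary. Take orthonormal designs, no noise, and a row with all entries equal to $M>\lambda$. If $m(M-\lambda)<\theta<m(M-\lambda/2)$, the optimum releases this row and MSMTFL never does. A bounded number of such rows makes MSMTFL suboptimal at every threshold in the range studied below.

## 3 Convergence Analysis

For a minimizer $A$ of $\Phi_t$, we measure the interaction between rows by

$$I(s)=\max\{|\gamma_j(A\triangle U)-\gamma_j(A)|:\ j\le d,\ |U|\le s\}.$$

**Theorem 1.** *Suppose every minimizer of $\Phi_t$ has at most $2r$ elements. Let $A$ be one of them, and suppose that for some $\beta>0$,*

$$\Phi_t(B)-\Phi_t(A)\ge8\beta(|B|-|A|)^2\quad\text{whenever }|A\triangle B|\le4r.\tag{4}$$

*(a) If $s\le4r$ and $I(s)\le\beta s$, then $\Phi_t(B)-\Phi_t(A)\ge2\beta s^2$ whenever $|A\triangle B|=s$.*

*(b) If $I(s)\le\beta s$ for all $s\le4r$, then $A$ is the only local minimum of size at most $2r$, and $|A^{(\ell)}\triangle A|\le2r\,3^{-\ell}$.*

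**Proof.** Flipping row $j$ at $A$ costs $g_j=|\gamma_j(A)-t|$. Flipping the rows of $U$ one at a time gives

$$\Big|\Phi_t(A\triangle U)-\Phi_t(A)-\sum_{j\in U}g_j\Big|\le|U|\,I(|U|).\tag{5}$$

Let $|U|=s$ and $I(s)\le\beta s$. Apply (4) and (5) to $U\cap A$ and to $U\setminus A$. Their squared sizes add up to at least $s^2/2$, so

$$\sum_{j\in U}g_j\ge3\beta s^2.\tag{6}$$

Now (5) gives (a).

For (b), let $|A^{(\ell-1)}\triangle A|=s$. Every row in $A^{(\ell)}\triangle A$ has $g_j\le I(s)\le\beta s$. By (6), there cannot be $\lfloor s/3\rfloor+1$ such rows. Similarly, if $B$ is a local minimum at distance $s\le4r$, all rows in $A\triangle B$ have $g_j\le\beta s$. Then (6) forces $s=0$. ∎

## 4 Global Optimality

**Assumption 1.** We observe $y_i=X_i\bar w_i+\xi_i$. The matrix $\bar W$ is fixed, and its set $S$ of nonzero rows has size at most $r$, where $1\le r\le d$. All entries of the $X_i$ and $\xi_i$ are independent, with laws $N(0,1/n)$ and $N(0,1)$ respectively.

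Fix a sufficiently large absolute constant $C_0$, and put

$$\lambda=C_0\sqrt L,\qquad\theta_0=C_0m\lambda,\qquad t_0=\lambda\theta_0.$$

Up to constants and normalization, this is the tuning of Gong et al. (2012). Below, $C_1$ is a sufficiently large constant depending only on $C_0$.

**Theorem 2.** *Let Assumption 1 hold and let $0<\eta<1$. Suppose that*

$$n\ge C_1rL/\eta\qquad\text{and}\qquad mn\ge C_1r^2L/\eta^2.\tag{7}$$

*With probability at least $1-1/(dmn)$, the following hold for all $\theta\in[\theta_0,2\theta_0]$ outside a set of length at most $\eta\theta_0$.*

1. *Problem (1) has a unique global minimizer.*
2. *Algorithm 1 returns it after $\lfloor\log_3(2r)\rfloor+1$ stages.*
3. *$\Phi_{\lambda\theta}$ has only one local minimum of size at most $2r$.*

**Remark 1.** The nonzero rows are arbitrary, so the optimal set need not equal $S$ and generally depends on the noise. For $m\ge r$ and fixed $\eta$, condition (7) reads $n\gtrsim rL$. This is essentially what the sparse eigenvalue condition of Gong et al. (2012) already costs for Gaussian designs.

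The next two theorems show that neither inequality in (7) can be dropped. In both, $\theta$ is uniform on $[\theta_0,2\theta_0]$ and independent of the data.

**Theorem 3.** *Let $n\ge C_1rL$ and $mn\le r^2$. There is a $\bar W$ satisfying Assumption 1 such that, with probability at least $c$, $\Phi_{\lambda\theta}$ has a strict local minimum of size at most $r$ that is not global.*

**Theorem 4.** *Let $n,m,d$ be polynomially bounded, efficiently computable functions of $r$, with $d\ge r$, $n\ge C_1rL$ and $m\ge n^{12}$. Suppose a randomized polynomial-time algorithm outputs a minimizer of $\Phi_{\lambda\theta}$ with probability at least $1-cr/n$, for every $\bar W$ satisfying Assumption 1. Then NP = RP.*

**Remark 2.** A strict local minimum is a fixed point of the update in Algorithm 1. Theorem 3 concerns the landscape and does not rule out other algorithms.

**Remark 3.** Theorem 4 applies to every algorithm that reads polynomially many bits of the data. The model is correctly specified, and $\bar W$ is chosen before the designs are drawn. The hard instance is carried entirely by the pattern in which tasks share features. Since $n$ may be any power of $r$, no polynomial sample size makes all thresholds tractable for every number of tasks.

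## 5 Proof of Theorem 2

We state five lemmas, proved in Appendix A, and then combine them. Put

$$\beta=\eta m\lambda^2/r.$$

By (7), $\lambda^2r/n$ is as small as we wish.

Let $\delta(X)$ be the least $\delta$ such that $\big|\|Xu\|^2-\|u\|^2\big|\le\delta\|u\|^2$ for all $400r$-sparse $u$. We use three definitions.

- A task is *regular* if $\delta(X)\le1/10$ and $\|X^\top\xi\|_\infty\le\lambda/3$.
- A task is *typical* if $\delta(X)\le1/20$, $n/2\le\|\xi\|^2\le2n$, and $\|P_T\xi\|^2\le\lambda^2|T|/64$ for every $T$.
- Weights $a$ are *admissible* if at most $7r$ of them differ from $1$.

A typical task has $\|X^\top\xi\|_\infty\le\lambda/6$, so it is regular with room to spare. The usual Gaussian singular value and chi-square bounds, with a union bound over supports, show that all tasks are typical with probability at least $1-e^{-20L}$.

**Lemma 1.** *For a regular task and admissible $a,a'$, the solution $\hat w(a)$ is unique, the union of its support with $S$ has size at most $152r$, and*

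$$\|\hat w(a)-\bar w\|\le C\lambda\sqrt r,\qquad\|\hat w(a)-\hat w(a')\|\le2\lambda\|a-a'\|.$$

*If all tasks are typical and $t\ge t_0/2$, every minimizer of $\Phi_t$ has size at most $2r$.*

**Lemma 2.** *If all tasks are typical, (4) holds for every minimizer and all $t\in[t_0,2t_0]$ outside a set of length at most $\eta t_0/2$.*

It remains to bound $I(s)$. Fix a task, admissible weights $a$, and an index $j$ with $a_j>0$. Write

$$x=x_j,\quad b=\bar w_j-\hat w_j,\quad v=\xi+xb,\quad\rho=y-X\hat w,\quad T=\operatorname{supp}(\hat w)\setminus\{j\}.$$

Let $\mathcal F$ denote $(X_{-j},v,b)$, where $X_{-j}$ consists of the other columns. The coordinates of $\hat w$ other than $j$ solve a weighted Lasso with response $v+X_{-j}\bar w_{-j}$. Hence $\mathcal F$ determines $\hat w$, $\rho$ and $T$. For a typical task, Lemma 1 gives

$$|b|+\|\rho-\xi\|+\|\rho-v\|+\|P_T\rho\|\le C\lambda\sqrt r,\quad\|\rho\|\ge\frac{\sqrt n}2,\quad\|v\|\le2\sqrt n,\quad\|P_T^\perp x\|^2\ge0.95.\tag{8}$$

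**Lemma 3.** *On the event $\hat w_j\ne0$, the conditional law of $x$ given $\mathcal F$ is carried by the hyperplane $H=\{x:x^\top\rho=\lambda a_j\operatorname{sign}(\hat w_j)\}$. Its density there is proportional to*

$$\|P_T^\perp x\|^2\exp\Big(-\frac N2\|x-\mu\|^2\Big),\qquad N=n+b^2,\quad\mu=bv/N.$$

This lemma is related to the Lasso density formula of Zhou (2014) and to the one-column Gaussian analysis of Bellec and Zhang (2023). The next lemma controls the effect of the mean $\mu$ and of the constraint. Define

$$\zeta_j=\lambda+|b|+\mathbf 1\{\hat w_j\neq0\}\big(|x^\top P_T^\perp\rho|+|x^\top P_T^\perp\xi|\big),$$

and write $\zeta_{ji}$ for its value in task $i$.

**Lemma 4.** *For fixed admissible $a$ with $a_j>0$, the probability that all tasks are typical and $\sum_i\zeta_{ji}^2>Cm\lambda^2$ is at most $e^{-70rL}$.*

We now express the interaction as an integral. Fix $|A|\le2r$, $|U|\le s\le4r$ and $j\notin U$. For $(\alpha,\tau)\in(0,1)^2$, set $a_j=\alpha$. Let the other weights move linearly in $\tau$ from those of $A$ to those of $A\triangle U$. In each task put

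$$u_l=(\partial_\tau a_l)\operatorname{sign}(\hat w_l),\qquad h=X_TG_T^{-1}u_T,\qquad Y=\operatorname{sign}(\hat w_j)\,\frac{x^\top h}{\|P_T^\perp x\|^2},$$

with $\operatorname{sign}(0)=0$. For a typical task, $\|h\|+|Y|\le C\sqrt s$.

By Lemma 1, $\hat w$ is Lipschitz in $\tau$. So for almost every $\tau$ it is differentiable, and its zero coordinates have zero derivative. Differentiating the optimality equations on the support $T^+$ gives $\partial_\tau\hat w_{T^+}=-\lambda G_{T^+}^{-1}u_{T^+}$. Since $u_j=0$, block inversion gives $\partial_\tau|\hat w_j|=\lambda Y$. By (3),

$$\gamma_j(A\triangle U)-\gamma_j(A)=\lambda^2\int_0^1\!\!\int_0^1\sum_iY_i\,d\tau\,d\alpha.\tag{9}$$

**Lemma 5.** *Fix $t$, $1\le s\le4r$, $j$, $U$, $(\alpha,\tau)$ and $\sigma\in\{-1,1\}$. For $|A|\le2r$, let $E_A$ be the event that all tasks are typical and*

*(i) $\Phi_t(B)-\Phi_t(A)\ge2\beta|A\triangle B|^2$ whenever $s<|A\triangle B|\le4r$;*

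*(ii) $\sigma\sum_iY_i\ge\eta ms/(2r)$.*

*Then $\sum_A\Pr(E_A)\le e^{-15sL}$.*

Lemma 5 is the key step. Its proof pays only for sets within distance $s$ of one another. Small perturbations of the data are a familiar tool for disordered systems; see, for example, Chatterjee (2019).

### 5.1 Completing the Proof

Fix $t$. Let $F_t$ be the event that all tasks are typical, that (4) holds for a minimizer $A$, and that $I(s)>\beta s$ for some $s\le4r$. On $F_t$, take the largest such $s$. Theorem 1(a) then gives condition (i) of Lemma 5.

By (9), there are $j,U,\sigma$ for which the average of $\sigma\sum_iY_i$ over $(\alpha,\tau)$ exceeds $\eta ms/r$. The integrand is at most $Cms$, so (ii) holds on a set of area at least $c\eta/r$. There are at most $e^{(s+1)L}$ pairs $(j,U)$, and $r/\eta\le e^L$. Fubini's theorem and Lemma 5 give

$$\Pr(F_t)\le\frac{Cr}\eta\sum_{s\ge1}e^{(s+1)L}e^{-15sL}\le Ce^{-12L}.$$

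By Markov's inequality, the set of $t\in[t_0,2t_0]$ for which $F_t$ occurs has length at most $\eta t_0/2$, except with probability $Ce^{-11L}$. Remove this set and the one from Lemma 2. Theorem 1(b) applies at every remaining $t$, and Lemma 1 makes the corresponding $W$ unique. ∎

## 6 Conclusions

For Gaussian designs, the capped-$\ell_1,\ell_1$ problem can be solved exactly at most thresholds with $n\gtrsim(r+r^2/m)\ln(dmn)$ samples per task, whatever the signal. Independent tasks average out the random interactions between features. A systematic interaction of relative size $1/n$ remains, and it can encode NP-hard problems.

The analysis relies on isotropic Gaussian designs. Correlated features remain open, as does the computational complexity when $mn\ll r^2$.

## Appendix

## A. Proofs of Lemmas 1 to 5

### A.1 Proof of Lemma 1

The first part follows Bickel et al. (2009). Let $Q=S\cup\{l:a_l<1\}$, so that $|Q|\le q=8r$. Let $z=\hat w-\bar w$ for any solution $\hat w$. The optimality conditions give

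$$\|Xz\|^2\le\tfrac43\lambda\|z_Q\|_1-\tfrac23\lambda\|z_{Q^c}\|_1.$$

Thus $\|z_{Q^c}\|_1\le2\sqrt q\|z_Q\|$. Split $Q^c$ into blocks of size $25q$ in decreasing order of $|z_l|$, and join the first block to $Q$. Then

$$\|Xz\|\ge\sqrt{0.9}\,\|z_Q\|-\sqrt{1.1}\,\frac{\|z_{Q^c}\|_1}{5\sqrt q}\ge\frac12\|z_Q\|.$$

Hence $\|Xz\|\le\frac83\lambda\sqrt q$.

Each nonzero coordinate $l\notin Q$ has $|x_l^\top Xz|\ge2\lambda/3$. Any $k\le25q$ of them satisfy $\frac49k\lambda^2\le1.1\|Xz\|^2$, so $k\le18q$. This proves the support bound, and with it the bound on $\|z\|$.

For solutions at $a$ and $a'$, the difference $\Delta$ is $304r$-sparse. Adding the two optimality inequalities gives

$$0.9\|\Delta\|^2\le\|X\Delta\|^2\le\lambda\|a-a'\|\|\Delta\|.$$

This proves the Lipschitz bound and uniqueness.

Now take a typical task and put $\nu=\lambda/8$. Every vector $z$ satisfies

$$\xi^\top Xz\le\tfrac14\|Xz\|^2+\nu^2\|z\|_0.$$

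Fix any $A$ and let $O=(A\cup S)^c$. Following Maurey's argument, round each coordinate in $O$ with $|z_l|<\nu$ to $0$ or $\nu\operatorname{sign}(z_l)$, independently and without bias. Averaging the last inequality gives

$$\xi^\top Xz\le\tfrac14\|Xz\|^2+\nu^2(|A|+r)+2\nu\|z_O\|_1.$$

With $f_0=\frac12\sum_i\|\xi_i\|^2$, it follows that $f(A)\ge f_0-m\nu^2(|A|+r)$. Also $f(S)\le f_0$. A minimizer therefore satisfies $t|A|-m\nu^2(|A|+r)\le tr$. Since $t\ge3m\nu^2$, we get $|A|\le2r$. ∎

### A.2 Proof of Lemma 2

The function $\phi(t)=\min_A\Phi_t(A)$ is concave, and its slopes on $(t_0/2,\infty)$ lie in $[0,2r]$. So the measure $\pi=-\phi''$ on this interval has mass at most $2r$. By Fact 1 in Appendix C,

$$\pi([t-y,t+y])\le y/(16\beta)\quad\text{for all }y>0,$$

outside a set of length $192r\beta\le\eta t_0/2$.

At such a $t$, every minimizer has $|A|=\phi'(t)$. For $t'>t_0/2$, integration gives

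$$\phi(t')\ge\phi(t)+|A|(t'-t)-(t'-t)^2/(32\beta).$$

Let $k=|B|-|A|$ and $t'=t-16\beta k$. This exceeds $t_0/2$ because $|k|\le4r$. Then

$$\Phi_t(B)\ge\phi(t')+(t-t')|B|\ge\phi(t)+8\beta k^2.\qquad∎$$

### A.3 Proof of Lemma 3

Project out the unpenalized columns and rescale the others. Fact 2 then shows that, almost surely, the solution is unique and its active columns are linearly independent.

Condition on $X_{-j}$ and fix a sign pattern of $\hat w$ with $\hat w_j\ne0$. For this pattern the residual is an affine function $\rho(v)$ with linear part $P_T^\perp$. The pattern occurs exactly when two conditions hold. The first is that $(v,b)$ lies in a certain set that does not depend on $x$. The second is

$$\Psi(\xi,x,b):=x^\top\rho(\xi+xb)=\lambda a_j\operatorname{sign}(\hat w_j).$$

On this level set, consider surface measure divided by $\|\nabla\Psi\|$. Eliminating $b$ writes it as $d\xi\,dx/\|P_T^\perp x\|^2$, because $\partial_b\Psi=\|P_T^\perp x\|^2$.

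This measure is unchanged by volume-preserving changes of coordinates, such as $v=\xi+xb$. In the new coordinates, eliminating the component of $x$ along $\rho(v)$ writes it as $dv\,db\,d_Hx/\|\rho(v)\|$, where $d_Hx$ is Lebesgue measure on $H$. Therefore

$$d\xi\,dx=\frac{\|P_T^\perp x\|^2}{\|\rho(v)\|}\,dv\,db\,d_Hx.$$

The Gaussian density is proportional to $\exp(-\frac n2\|x\|^2-\frac12\|v-xb\|^2)$. Completing the square in $x$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $g$ be a vector determined by $\mathcal F$. We claim that for a typical task,

$$|x^\top g|\le C\|g\|(|b|+\lambda+\Xi)/\sqrt n,\quad\text{where }\Pr(\text{typical},\ \Xi>y)\le Ce^{-y^2/2}.\tag{10}$$

Suppose first that $\hat w_j\neq0$, and take a value of $\mathcal F$ compatible with typicality. The Gaussian factor in Lemma 3 defines a normal law on $H$ with covariance at most $I/n$. By (8), its mean has norm at most $C(|b|+\lambda)/\sqrt n$. Under this law the weight $\|P_T^\perp x\|^2$ has expectation at least $(n-|T|-1)/N\ge1/4$. On typical data the weight is at most $2$. So it inflates probabilities of typical events by at most $8$, and (10) follows.

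If $\hat w_j=0$, then $b=\bar w_j$ is deterministic. Given $X_{-j}$ and $\xi+x\bar w_j$, the column $x$ is $N(\mu,I/N)$. Dropping the restriction $\hat w_j=0$ proves (10) in this case.

Apply (10) to $\rho-v$, $P_T\rho$ and $P_Tv$, which all have norm at most $C\lambda\sqrt r$. Let $\Xi$ be the largest of the three resulting variables. We have the identities

$$b\|x\|^2=x^\top\rho-x^\top\xi-x^\top(\rho-v),$$

$$x^\top P_T^\perp\rho=x^\top\rho-x^\top P_T\rho,\qquad x^\top P_T^\perp\xi=x^\top\xi-x^\top P_Tv+b\|P_Tx\|^2.$$

Both $|x^\top\rho|$ and $|x^\top\xi|$ are at most $\lambda$, and $\lambda\sqrt{r/n}$ is small. The first identity gives $|b|\le C\lambda(1+\sqrt{r/n}\,\Xi)$. The other two give the same bound for $\zeta_j$.

Set $\Xi_i=0$ on atypical tasks. The $\Xi_i$ are then independent and sub-Gaussian, so $\sum_i\Xi_i^2\le C(m+rL)$ with probability at least $1-e^{-70rL}$. On this event,

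$$\sum_i\zeta_{ji}^2\le C\lambda^2(m+r^2L/n)\le Cm\lambda^2$$

by (7). ∎

### A.5 Proof of Lemma 5

Let $E'_A$ be the part of $E_A$ on which $\sum_i\zeta_{li}^2\le Cm\lambda^2$ for every $l\in U\cup\{j\}$. By Lemma 4,

$$\sum_A\Pr(E_A\setminus E_A')\le e^{2rL}(s+1)e^{-70rL}\le\tfrac12e^{-15sL}.$$

**Step 1: moving the data.** Let $\epsilon=c_1\eta/r$, where $c_1$ is a small absolute constant. In each task with $\hat w_j\neq0$, put

$$\bar h=h-\frac{h^\top\rho}{\|\rho\|^2}\rho,\qquad x'=x-\frac{\epsilon\sigma\operatorname{sign}(\hat w_j)\,n}{N\max(\|P_T^\perp x\|^2,1/2)}\,\bar h,\qquad\xi'=v-x'b.$$

Leave all other columns and tasks unchanged, and call this map $\mathcal M_A$. Since $\bar h\perp\rho$, we have $x'\in H$. So $\hat w$ still satisfies the optimality conditions at the weights $a$, and $\mathcal F$ and $\rho$ are preserved.

Fix a value of $\mathcal F$ compatible with typicality. As a function of $x$, the displacement $x'-x$ has norm and Lipschitz constant at most

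$$C\epsilon\sqrt s\le Cc_1/\sqrt r.$$

Hence $x\mapsto x'$ is injective on $H$. The displacement has a fixed direction, so the Jacobian is at least $1-C\epsilon\sqrt s$.

**Step 2: the image is much more probable.** Write $x^\top h=(x-\mu)^\top\bar h+R$, where

$$R=\mu^\top\bar h+\frac{(x^\top\rho)(h^\top\rho)}{\|\rho\|^2}.$$

By (8), $|R|\le C\zeta_j(|h^\top\rho|+|h^\top v|)/n$.

Let $T^+=T\cup\{j\}$ and $h^+=X_{T^+}G_{T^+}^{-1}u_{T^+}$. Block inversion gives, for any vector $\phi$,

$$h=h^++\frac{x^\top h}{\|P_T^\perp x\|^2}P_T^\perp x,\qquad\phi^\top h^+=\sum_{l\in U\cap T}u_l\,\frac{x_l^\top P^\perp_{T^+\setminus\{l\}}\phi}{\|P^\perp_{T^+\setminus\{l\}}x_l\|^2}.$$

Use these with $\phi=\rho$ and $\phi=\xi$, and recall that $v=\xi+xb$. We obtain

$$|h^\top\rho|+|h^\top v|\le C\Big(s\zeta_j+\sum_{l\in U}\zeta_l\Big).$$

Put $R_i=0$ for unchanged tasks. On $E_A'$, the Cauchy–Schwarz inequality and (7) give

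$$\sum_i|R_i|\le Csm\lambda^2/n\le\eta ms/(8r).$$

In one task, the move increases $-\frac N2\|x-\mu\|^2$ by at least

$$n\epsilon(\sigma Y-2|R|)-Cn\epsilon^2s.$$

The weight $\|P_T^\perp x\|^2$ and the Jacobian together contribute a factor of at least $e^{-C\epsilon\sqrt s}$. By (ii), the total logarithmic gain on $E'_A$ is at least

$$\frac{n\epsilon\eta ms}{4r}-Cmn\epsilon^2s-Cm\epsilon\sqrt s\ \ge\ \frac{c\,\eta^2mns}{r^2}\ \ge\ 17sL.$$

Here we first choose $c_1$ small and then $C_1$ large.

Conditionally on $\mathcal F$ in every task, the moved columns are independent, with the densities of Lemma 3. Changing variables on the product of their hyperplanes gives

$$\Pr(E_A')\le e^{-17sL}\Pr(\mathcal M_AE_A').\tag{11}$$

**Step 3: the objective barely changes.** By (8) and $x'-x\perp\rho$, a typical task satisfies

$$\|\xi'-\xi\|\le Cc_1\lambda,\qquad|(x'-x)^\top\xi|=|(x'-x)^\top(\xi-\rho)|\le Cc_1\lambda.$$

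The moved task is therefore regular, and Lemma 1 applies before and after the move.

Let $|B|\le2r$ and $k\ge\max(s,|A\triangle B|)$. Let $w$ be the task's solution when $B$ is released, and let $\rho_B$ be its residual. The weights of $B$ are within distance $\sqrt{3k}$ of $a$, so

$$\|w-\hat w\|+\|\rho_B-\rho\|\le C\lambda\sqrt k.$$

After the move, the residual of $w$ is $\rho_B+(x'-x)(\hat w_j-w_j)$. Because $x'-x\perp\rho$, the objective at $w$ rises by at most $C\|x'-x\|\lambda^2k$. The same argument applies with the two data sets exchanged. Summing over tasks, the new set function $\Phi_t'$ satisfies

$$|\Phi'_t(B)-\Phi_t(B)|\le Cc_1\beta\sqrt s\,k\le\beta k^2/2.$$

Apply this to both $B$ and $A$ with $k=|A\triangle B|>s$. By (i), every data set in $\mathcal M_AE_A'$ satisfies

$$\Phi'_t(B)>\Phi'_t(A)\quad\text{whenever }|B|\le2r\text{ and }|A\triangle B|>s.\tag{12}$$

**Step 4: few images overlap.** If a data set lies in both $\mathcal M_AE_A'$ and $\mathcal M_BE_B'$, then $|A\triangle B|\le s$. Otherwise (12) would hold in both directions. So each data set lies in at most $(d+1)^s\le e^{sL}$ images. Summing (11) gives

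$$\sum_A\Pr(E_A')\le e^{-16sL}\le\tfrac12e^{-15sL}.\qquad∎$$

## B. Proofs of Theorems 3 and 4

Both proofs use one formula. Suppose that $\bar w$ is supported on $T$, and that the solution is supported on $T$ and positive on the penalized coordinates $K\subseteq T$. Then

$$\hat w_T=\bar w_T+G_T^{-1}(X_T^\top\xi-\lambda\mathbf 1_K),\qquad\rho=P_T^\perp\xi+\lambda X_TG_T^{-1}\mathbf 1_K,$$

and the task's value is

$$\lambda\mathbf 1_K^\top\bar w_T+\tfrac12\|P_T^\perp\xi\|^2+\lambda\mathbf 1_K^\top G_T^{-1}X_T^\top\xi-\tfrac{\lambda^2}2\mathbf 1_K^\top G_T^{-1}\mathbf 1_K.\tag{13}$$

Conversely, if $T$ contains all released rows, this candidate is optimal whenever it is positive on $K$ and $|x_l^\top\rho|\le\lambda$ for $l\notin T$. We also use the inverse Wishart mean $\mathbb EG_T^{-1}=\frac n{n-|T|-1}I$.

### B.1 Proof of Theorem 3

**The signal.** Divide $[t_0,2t_0]$ into $\lceil\sqrt m\rceil$ intervals of equal length $\ell\asymp C_0\lambda^2\sqrt m$. Give each interval $D=\lfloor c_2\sqrt n\rfloor$ rows, where $c_2$ is a small constant. The resulting set $S$ has size at most $r$, and $D$ is large because $C_1$ is large.

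Give row $j$ an independent level $p_j$, uniform on its interval. Set all its entries equal to $M_j$, where

$$p_j=m\lambda M_j-\frac{m\lambda^2n}{2(n-|S|-1)}.$$

Then $M_j\ge C_0\lambda$. It suffices to prove the claim for this random signal and each $t$ in the middle half of an interval. Averaging then yields a fixed $\bar W$.

Let $B$ be the rows of that interval and $Z_0$ the rows of lower intervals. We consider $A=S\setminus Z$ with $Z_0\subseteq Z\subseteq Z_0\cup B$.

**Reduction to a quadratic problem.** In one task, let $\pi_j$ be the regression coefficients of $x_j$ on $X_{S\setminus\{j\}}$. Given these columns, $\pi_j$ is $N(0,G_{S\setminus\{j\}}^{-1}/n)$ and independent of the regression residual. For distinct $j,l\in S$, we have $(G_S^{-1})_{jl}=-(G_S^{-1})_{jj}\pi_{jl}$.

With probability at least $0.9$, all tasks are typical and, for all $j\le d$,

$$|\pi_j^\top\mathbf 1_{Z\setminus\{j\}}|\le C\sqrt{rL/n}+C\sqrt{D(D+L)/n}\le1/2.$$

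This holds for all the sets $Z$ above and all their one-row modifications within $S$. On the same event we may require that $\|G_S^{-1}X_S^\top\xi\|_\infty$ and $\|X^\top P_S^\perp\xi\|_\infty$ are at most $\lambda/2$.

Formula (13) then applies with $T=S$ and $K=Z$. For $j\in S$ it gives

$$\gamma_j(A)=p_j+\chi_j-\sum_{l\in Z\setminus\{j\}}J_{jl},$$

where

$$J=\lambda^2\sum_iG_{i,S}^{-1},\qquad\chi_j=\lambda\sum_i(G_{i,S}^{-1}X_{i,S}^\top\xi_i)_j-\tfrac12(J_{jj}-\mathbb EJ_{jj}).$$

Rows outside $S$ have gain at most $2m\lambda^2<t$, by (3) and Lemma 1.

Condition in every task on $X_{S\setminus\{j\}}$ and the regression residual of $x_j$, at values compatible with typicality. The off-diagonal part of row $j$ of $J$ is then centered Gaussian, with covariance between two constant multiples of $(\lambda^4m/n)I$. Also $\operatorname{Var}(J_{jj})\le C\lambda^4m/n$. Gaussian tail bounds and Chebyshev's inequality now show that, with probability at least $1/2$, the preceding event holds together with

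$$|\chi_j|+\Big|\sum_{l\in Z_0\setminus\{j\}}J_{jl}\Big|+\sum_{l\in B\setminus\{j\}}|J_{jl}|\le4\lambda^2\sqrt m\le\ell/8\qquad(j\in S),$$

$$\sum_{l\in B\setminus\{j\}}J_{jl}^2\asymp\lambda^4mD/n\qquad(j\in B).$$

Condition on such designs and noise. These events do not involve the levels.

Rows in $S\setminus B$ have $|p_j-t|\ge\ell/4$, so flipping one strictly increases $\Phi_t$. It remains to find two strict local minima of

$$\sum_{j\in Z'}\phi_j-\sum_{\{j,l\}\subseteq Z'}J_{jl},\qquad Z'\subseteq B.$$

Here the $\phi_j$ are independent. Each is uniform on an interval of length $\ell$ that contains $[-\ell/8,\ell/8]$. Put $q_{jl}=|J_{jl}|/\ell$ for distinct $j,l\in B$. Then $\sum_lq_{jl}\le1/8$ and $\Sigma:=\sum_{j<l}q_{jl}^2\asymp1$.

**Two local minima.** Let $Z^{jl}$ be the minimizer over subsets of $B\setminus\{j,l\}$. Let $E_{jl}$ be the event that both

$$\phi_j-\sum_{k\in Z^{jl}}J_{jk}\qquad\text{and}\qquad\phi_l-\sum_{k\in Z^{jl}}J_{lk}$$

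lie strictly between $0$ and $J_{jl}$. Given the other $\phi_k$, it has probability $q_{jl}^2$.

Let $E_{jl}'$ be the event that, at $Z^{jl}$, flipping any other $k\in B$ costs more than $|J_{kj}|+|J_{kl}|$. We use the isolation argument of Beier and Vöcking (2006). This cost is at least the gap between the best sets with and without $k$. That gap is the distance from $\phi_k$ to a function of the other variables. Hence

$$\Pr(E'_{jl})\ge1-2\sum_k(q_{kj}+q_{kl})\ge1/2.$$

On $E_{jl}\cap E'_{jl}$ there are two strict local minima. If $J_{jl}>0$, they add neither or both of $j,l$ to $Z^{jl}$. If $J_{jl}<0$, they add exactly one. Their values differ almost surely, so one of them is not global.

Let $\mathcal N$ count the pairs for which $E_{jl}\cap E_{jl}'$ occurs. Then $\mathbb E\mathcal N\ge\Sigma/2$. For two distinct pairs, condition on the variables outside their union. Each of the two restricted minimizers then has at most four possible values. So

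$$\Pr(E_{jl}\cap E_{j'l'})\le Cq_{jl}^2q_{j'l'}^2\ \text{ for disjoint pairs},\qquad\Pr(E_{jl}\cap E_{jl'})\le Cq_{jl}^2q_{jl'}.$$

Thus $\mathbb E\mathcal N^2\le C(\Sigma+\Sigma^2)$, and $\Pr(\mathcal N>0)\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2\ge c$. ∎

### B.2 Proof of Theorem 4

**The signal.** Take a cubic graph on a vertex set $S$ of large size $r$. It has $E=r(r-4)/2$ non-adjacent pairs. Let $m_2$ be the largest multiple of $E$ not exceeding $m/2$, and put $m_1=m-m_2$. We create two kinds of tasks.

- Each of $m_1$ *weak tasks* has coefficient $\lambda/4$ on every row of $S$.
- Each non-adjacent pair gets $m_2/E$ *pair tasks*, with coefficient $M$ on its two rows and zero elsewhere.

Choose $M$ so that $2\lambda Mm_2/r=3t_0/2$. Then $M\asymp\lambda r$. Draw the designs and noise as in Assumption 1.

**The expected objective.** Fix $|A|\le2r$, and put $Z=S\setminus A$, $z=|Z|$ and $p=n-|A|-1$. Except with probability $e^{-12L}$, a weak task is solved by least squares on $A$. Likewise, a pair task is solved by (13), where $K$ is the part of the pair in $Z$ and $T=A\cup K$.

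To check this, note that each omitted correlation $x_l^\top\rho$ has two terms. One is at most $\lambda\|x_l\|^2/4$. The other is the product of $x_l$ with an independent vector, whose norm is at most $2\sqrt n$ on typical data. In a pair task, the two coefficients differ from $M$ by $O(\lambda)$ with the stated probability, so they are positive.

With $k=|K|$, the two candidate values have expectations

$$\frac{p+1}2\Big(1+\frac{\lambda^2z}{16n}\Big)\qquad\text{and}\qquad\lambda Mk+\frac{p+1-k}2-\frac{\lambda^2nk}{2(p-k)}.\tag{14}$$

Let $\bar f(A)$ be the sum of (14) over all tasks. The true and candidate values have $L^2$ norm $O(n^2)$, so their expectations differ by $O(n^{-4})$. Each true value lies in $[0,\|y_i\|^2/2]$ and has sub-exponential norm $O(n^2)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-2L}$,

$$\max_{|A|\le2r}|f(A)-\bar f(A)|\le Cn^2\sqrt{mrL}+Cmn^{-4}\le Cmn^{-7/2}.\tag{15}$$

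Assume (15) and that all tasks are typical. By (14), releasing a row outside $S$ lowers $\bar f$ by at most $m$. Together with Lemma 1, this shows that every minimizer is contained in $S$.

Let $e(Z)$ count the edges inside $Z$. For $k\le2$,

$$\frac k{p-k}=\frac k{p-1}+\binom k2\frac2{(p-1)(p-2)}.$$

Over non-adjacent pairs, $k$ averages to $2z/r$ and $\binom k2$ averages to $(\binom z2-e(Z))/E$. For $A\subseteq S$ we have $p=n-r+z-1$. Therefore

$$\bar f(A)=\psi(z)+\omega(z)e(Z),\qquad\omega(z)=\frac{m_2\lambda^2n}{E(p-1)(p-2)}\asymp\frac{m\lambda^2}{r^2n},$$

where

$$\psi(z)=\frac{m(p+1)}2+\frac{m_1\lambda^2z(p+1)}{32n}+\frac{3t_0z}2-\frac{m_2z}r-\frac{m_2\lambda^2nz}{r(p-1)}-\omega(z)\frac{z(z-1)}2.$$

Put $\Delta=m_1\lambda^2/(16n)$. Differentiating on $[0,r]$ gives

$$\psi''=\Delta(1+O(1/r)),\qquad|\psi'-3t_0/2|\le m\lambda^2.$$

**The reduction.** For each integer $0\le z_0\le r$, consider the interval $|t-\psi'(z_0)|\le\Delta/8$. These intervals are disjoint and lie in $[t_0,2t_0]$. On the interval for $z_0$, the value of $\psi(z)-tz$ at any other integer exceeds its value at $z_0$ by at least $\Delta/4$.

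The term $\omega(z)e(Z)$ is $O(\Delta/r)$, and the error in (15) is $o(\omega(z))$. So every minimizer has $|Z|=z_0$, and $Z$ spans the fewest edges among sets of that size.

Let $\alpha\ge r/4$ be the independence number, and let $\epsilon_0$ be the constant in Fact 3. The intervals with $(1-\epsilon_0)\alpha\le z_0\le\alpha$ cover a fraction at least $c'r/n$ of $[t_0,2t_0]$. On each of them, a minimizer yields an independent set of size at least $(1-\epsilon_0)\alpha$.

Take $c=c'/2$ in the theorem. One run of the assumed algorithm then finds such a set with probability at least $c'r/(4n)$. The input bits can be sampled in polynomial time with negligible total variation error. Repeat polynomially many times and keep the largest independent set found. By Fact 3, NP ⊆ BPP, which implies NP = RP. ∎

## C. Results Used from the Literature

**Fact 1** (Hardy–Littlewood maximal inequality). For a finite measure $\pi$ on $\mathbb R$ and $\kappa>0$, the set of $t$ such that $\pi([t-y,t+y])>\kappa y$ for some $y>0$ has length at most $6\pi(\mathbb R)/\kappa$.

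**Fact 2** (Tibshirani, 2013). If the entries of the design have a joint density, then almost surely, for every response and positive penalty, the Lasso solution is unique and its active columns are linearly independent.

**Fact 3** (Alimonti and Kann, 2000). There is $\epsilon_0>0$ such that finding an independent set within a factor $1-\epsilon_0$ of the maximum in a cubic graph is NP-hard.
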